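\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\DEL}{\ensuremath{DEL_{\ast}}}
\newcommand{\DELm}{\ensuremath{DEL^{-}_{\ast}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\Mv}{\mathit{Mv}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\ltr}{\mathsf{let}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\ph}{\mathsf{ph}}

\title{The logic of changing agents: a complete proof system\\ and 2EXPTIME-complete satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{sum-product update} of \citet{slk} lets an action add agents to a transitive Kripke model and remove agents from it. Its logic was stated to reduce to doxastic logic, with satisfiability in NEXPTIME, and in PSPACE when unions of updates are excluded. We show that one of the reduction axioms is invalid, and we determine the logic. It has a sound and complete finitary proof system in its original language. Satisfiability is 2EXPTIME-complete, with or without unions, and its deterministic time complexity is $2^{2^{\Theta(n)}}$. The lower bound uses two agents, no propositional variables and one fixed update frame. At each fixed positive nesting depth of updates the problem is EXPTIME-complete. Given an unlimited supply of new agents, the logic is exactly as expressive as propositional dynamic logic on transitive models.
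\end{abstract}

\begin{quote}
\textit{Yesterday, upon the stair, I met a man who wasn't there.} (Hughes Mearns, \emph{Antigonish})
\end{quote}

\section{Introduction}

Dynamic epistemic logic describes what a group of agents believes after an action \citep{bms98,dhk}. Usually the group itself stays the same. \citet{slk} allow it to change: a warden joins a dormitory, a resident leaves, a mouse invents a gruffalo. A newcomer has some beliefs ascribed to it and inherits others from the agents who observe its arrival. A transitive closure then makes its beliefs introspective. This operation is called sum-product update. Its logic is \DEL, and the sublogic without unions of updates is \DELm.

That paper states three theorems. Model checking takes polynomial space for \DEL\ and polynomial time for \DELm. A system of reduction axioms is sound and complete. Satisfiability is in NEXPTIME for \DEL\ and in PSPACE for \DELm.

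Our sharpening of these theorems has to begin with a correction. Because of the closure, a newcomer who inherits from two agents acquires their \emph{common} beliefs. The reduction axiom for added agents does not account for this, and no reduction to doxastic logic can. We keep the language and the update as they were defined, and prove the following for transitive models.

Both logics have complete proof systems, in which an unfolding axiom and an induction rule take the place of the reduction axioms for belief (Theorem~\ref{thm:complete}).

Satisfiability is 2EXPTIME-complete for both logics, and the time bounds match up to a constant factor in the top exponent (Theorem~\ref{thm:sat}). Hardness needs only two agents and one frame of nine events, without propositional variables or deletion. So there is no polynomial space algorithm, and the NEXPTIME bound holds only if NEXPTIME equals 2EXPTIME. The same complexity class was known for product update in a language with a common knowledge operator \citep{cs}. Here there is no such operator, and the cost comes from adding agents.

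With new agents freely available, both logics express exactly the properties definable in propositional dynamic logic, PDL (Theorem~\ref{thm:pdl}). We also identify the pattern of arrows that obstructs a reduction to doxastic logic (Theorem~\ref{thm:red}).

The article proceeds as follows. Section~\ref{sec:back} recalls the definitions. Section~\ref{sec:routes} starts from two examples and describes belief after several updates by a finite automaton. Section~\ref{sec:machine} uses agent addition to model an alternating Turing machine. Section~\ref{sec:logic} proves the theorems, and Section~\ref{sec:lit} compares them with earlier work.

\section{Background}\label{sec:back}

The definitions in this section are those of \citet{slk}, in a notation suited to our proofs. Fix a countably infinite set $\mathcal A$ of agents and a finite set $Prop$ of propositional variables, called fluents.

\begin{definition}[Kripke model]
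A \emph{model} $M=(S,\{R_a\}_{a\in\mathcal A},I)$ has a set $S$ of worlds, transitive relations $R_a$ on $S$, and an interpretation $I:Prop\to 2^S$. An agent outside the model has the empty relation, and only finitely many relations are nonempty.
\end{definition}

\begin{definition}[Languages]
The formulas of \DEL\ are given by
\[\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid P_a\phi\mid\dia{U,u}\phi\mid\dia{(U_1,u_1)\cup\dots\cup(U_k,u_k)}\phi,\]
where each pair $(U,u)$ is a frame, as defined next, with one of its events. \DELm\ omits the last clause, and the doxastic language EL omits the last two. The duals of $P_a$ and $\dia{U,u}$ are $B_a$ and $[U,u]$. The length $|\phi|$ counts a frame in full at each occurrence. The \emph{update depth} $d(\phi)$ is the greatest nesting of update modalities in $\phi$.
\end{definition}

\begin{definition}[Agent-update frame]
A \emph{frame} $U$ has a finite set $E$ of events, relations $O_a,O_a^+,O_a^-$ on $E$ for each agent $a$, and maps $\pre:E\to\mathrm{EL}$ and $\post:E\to(Prop\to\{\top,\bot,no\})$. The set $Ag(U)$ of agents with an arrow of any kind is finite. We put $a\in Add(u)$ if an $O_a^+$-arrow leaves $u$, and $a\in Del(u)$ if an $O_a^-$-arrow leaves $u$. An agent $b$ is an \emph{observer} at $u$ if the set of $O_b$-successors of $u$ is $\{u\}$. A \emph{skip} is an event with precondition $\top$ that changes no fluent.
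\end{definition}

Let $\eps$ be a symbol that is not an agent. We take $R_\eps$ to be the identity relation and $P_\eps$ to be the empty string.

\begin{definition}[Sum-product update]\label{def:update}
The set $\Mv_a(u)$ of \emph{moves} of agent $a$ at event $u$ consists of the following pairs.
\begin{description}
\item[unforgotten:] $(a,v)$, if $uO_av$ and not $uO_a^-v$;
\item[ascribed:] $(\eps,v)$, if $uO_a^+v$ and $a\notin Del(u)$;
\item[inherited:] $(b,u)$, if $b$ is an observer at $u$ and $a\in Add(u)\setminus Del(u)$.
\end{description}
The worlds of $M*U$ are the pairs $(s,u)$ with $M,s\models\pre(u)$. A fluent $p$ has value $\post(u)(p)$ at $(s,u)$, or its value at $s$ if this is $no$. On these worlds put
\[(s,u)\,Q_a\,(t,v)\quad\text{iff}\quad sR_ct\text{ for some }(c,v)\in\Mv_a(u).\]
The relation of $a$ in $M*U$ is the transitive closure of $Q_a$.
\end{definition}

An agent being added may already have arrows in $M$, as in Example~2 of \citet{slk}.

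Truth is defined in the usual way for EL, with $P_a$ the diamond of $R_a$. We have $M,s\models\dia{U,u}\phi$ iff $M,s\models\pre(u)$ and $M*U,(s,u)\models\phi$. A union modality is the disjunction of its components. Validity, satisfiability and equivalence refer to the transitive models just defined.

Truth of $\phi$ is unchanged if we discard the agents that do not occur in $\phi$ (frames included) and pass to a set of worlds closed under the remaining relations. This follows by induction on $\phi$, since such a restriction commutes with the updates in $\phi$.

\section{Routes through updates}\label{sec:routes}

\subsection{Examples}

For $a\in Add(u)\setminus Del(u)$, Axiom~9 of \citet{slk} reads, in our notation,
\begin{equation}\label{eq:old}
\dia{U,u}P_a\phi\leftrightarrow\pre(u)\wedge\bigvee_{(c,v)\in\Mv_a(u)}P_c\dia{U,v}\phi .
\end{equation}
It describes a single step of $Q_a$.

\begin{example}\label{eg:warden}
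A warden $i$ is introduced to residents $a$ and $b$. The frame $W$ has one skip event $u$, with loops for $O_a$, $O_b$ and $O_i^+$. Let $M$ have three worlds and just two arrows, $s_0R_as_1R_bs_2$, with $p$ true only at $s_2$. This model is transitive. After the update the warden reaches $(s_2,u)$ from $(s_0,u)$, so $\dia{W,u}P_ip$ holds at $s_0$. The right side of \eqref{eq:old} amounts to $p\vee P_ap\vee P_bp$, which fails at $s_0$. Thus \eqref{eq:old} is invalid.

Dropping the closure from Definition~\ref{def:update} would not make the earlier proof system sound. The introspection axiom $B_i\neg p\to B_iB_i\neg p$ would then fail after this update.
\end{example}

A path can stop after its first step or continue, so the valid form of \eqref{eq:old} is
\begin{equation}\label{eq:unfold}
\dia{U,u}P_a\phi\leftrightarrow\pre(u)\wedge\bigvee_{(c,v)\in\Mv_a(u)}P_c\dia{U,v}(\phi\vee P_a\phi).
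\end{equation}
Rewriting with \eqref{eq:unfold} need not terminate. However, it produces only finitely many strings of modalities, provided we always work on the leftmost belief modality.

\begin{example}
After $W$, a one-event frame $V$ introduces a visitor $j$ to the warden alone. Omitting event names, we can verify $\dia W\dia VP_jp$ at $s_0$ by the steps
\[\dia W\dia VP_j\to\dia WP_i\dia V\to P_a\dia WP_i\dia V\xrightarrow{a}\dia WP_i\dia V\to P_b\dia W\dia V\xrightarrow{b}\dia W\dia V .\]
The labelled steps follow arrows of $M$. They end at $s_2$, where $\dia W\dia Vp$ holds.
\end{example}

\subsection{Routes and runs}

\begin{definition}[Route]
Let $\UU=U_1\dots U_k$ be a possibly empty sequence of frames. A \emph{route} for $(\UU,a)$ is a string
\[\rho=P_{c_0}\dia{U_1,u_1}P_{c_1}\cdots\dia{U_k,u_k}P_{c_k},\]
where $u_i$ is an event of $U_i$, $c_{i-1}\in Ag(U_i)\cup\{\eps\}$ for $1\le i\le k$, and $c_k\in\{a,\eps\}$. It is a \emph{history} over $\UU$ if every $c_i$ is $\eps$. The letter $\sigma$ always denotes a history.

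A \emph{transition} $\rho\xrightarrow{g,\,c}\rho'$ between routes for $(\UU,a)$ has a formula $g$ as its \emph{guard} and a label $c$. There are two kinds, where $b$ is an agent and $\tau$ is the rest of the route:
\begin{align*}
P_b\tau&\xrightarrow{\top,\ b}\tau, \tag{T1}\\
\sigma\dia{U,u}P_b\tau&\xrightarrow{\sigma\,\pre(u),\ \eps}\sigma P_c\dia{U,v}P_{c'}\tau
\qquad\text{for }(c,v)\in\Mv_b(u),\ c'\in\{b,\eps\}. \tag{T2}
\end{align*}
A \emph{run} in $M$ is a sequence of zero or more steps, each going from $(s,\rho)$ to $(t,\rho')$ where $\rho\xrightarrow{g,c}\rho'$, $M,s\models g$ and $sR_ct$.
\end{definition}

\begin{lemma}[Runs]\label{lem:run}
$M,s\models\rho\phi$ iff some run leads from $(s,\rho)$ to a pair $(t,\sigma)$ with $\sigma$ a history and $M,t\models\sigma\phi$.
\end{lemma}

\begin{proof}
For each transition, $g\wedge P_c\rho'\phi\to\rho\phi$ is valid. This is trivial for (T1). For (T2) it follows from \eqref{eq:unfold}, because a history is monotone and distributes over conjunction. Going backwards along a run proves the direction from right to left.

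For the converse let $M_j=M*U_1*\dots*U_j$. Write its worlds as $(s,\sigma)$, with $\sigma$ a history over $U_1\dots U_j$. Then $M,s\models\sigma\psi$ iff $(s,\sigma)$ is a world of $M_j$ satisfying $\psi$.

\emph{Claim.} Let $\sigma P_c\tau$ be a route in which the displayed $P_c$ is $P_{c_j}$. If $(s,\sigma)R_c(t,\sigma')$ in $M_j$, then a run leads from $(s,\sigma P_c\tau)$ to $(t,\sigma'\tau)$.

We use induction on $j$. For $c=\eps$ take the empty run. Otherwise $c$ is an agent $b$, and for $j=0$ we use (T1). For $j>0$ the given arrow comes from a nonempty $Q_b$-path. Consider one of its steps, from $((s_1,\sigma_1),u)$ to $((s_2,\sigma_2),v)$. There is a move $(c'',v)\in\Mv_b(u)$ with $(s_1,\sigma_1)R_{c''}(s_2,\sigma_2)$ in $M_{j-1}$, and the guard $\sigma_1\pre(u)$ holds at $s_1$. So (T2), followed by the induction hypothesis, gives runs from $(s_1,\sigma_1\dia{U_j,u}P_b\tau)$ to both
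\[(s_2,\sigma_2\dia{U_j,v}P_b\tau)\quad\text{and}\quad(s_2,\sigma_2\dia{U_j,v}\tau).\]
Use the second run for the last step of the path, and the first for all other steps. This proves the claim.

Now let $M,s\models\rho\phi$. If $\rho$ is a history, the empty run suffices. Otherwise $\rho=\sigma P_b\tau$, and $(s,\sigma)$ has a $b$-successor $(t,\sigma')$ satisfying $\tau\phi$. The claim gives a run to $(t,\sigma'\tau)$, and $M,t\models\sigma'\tau\phi$. The route $\sigma'\tau$ has one belief modality fewer than $\rho$, so repeating the argument ends at a history.
\end{proof}

\subsection{The closure of a formula}

\begin{definition}[Closure]
The \emph{items} of $\phi$ form the least set of pairs that contains (empty sequence, $\phi$) and, whenever it contains $(\UU,\psi)$, also contains:
\begin{itemize}
\item $(\UU,\top)$;
\item $(\UU,\psi')$ for each immediate subformula $\psi'$, if the main connective of $\psi$ is $\neg$, $\wedge$ or $P_a$;
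\item $(\UU V,\psi')$ and $(\UU,\pre(v))$, if $\psi$ is an update modality applied to $\psi'$, for every frame $V$ in that modality and every event $v$ of $V$.
\end{itemize}
The formulas \emph{belonging} to $(\UU,\psi)$ are the $\sigma\psi$ with $\sigma$ a history over $\UU$ and, if $\psi=P_a\psi'$, all $\rho\psi'$ with $\rho$ a route for $(\UU,a)$. In this last case we speak of a \emph{belief item}. The set $\Cl(\phi)$ consists of the formulas belonging to items, and the fluents of $\phi$.
\end{definition}

The \emph{rank} of $(\UU,\psi)$ is $(k+d(\psi),|\psi|)$, where $k$ is the number of frames in $\UU$ and $|\top|$ counts as $0$. Ranks are ordered lexicographically. Let $p^\sigma$ be the last value, $\top$ or $\bot$, assigned to $p$ by an event of $\sigma$, or $p$ itself if there is none. The following equivalences are valid.
\begin{equation}\label{eq:bool}
\begin{gathered}
\sigma\dia{U,u}\top\leftrightarrow\sigma\,\pre(u),\qquad
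\sigma p\leftrightarrow\sigma\top\wedge p^\sigma,\qquad
\sigma\neg\psi\leftrightarrow\sigma\top\wedge\neg\sigma\psi,\\
\sigma(\psi\wedge\psi')\leftrightarrow\sigma\psi\wedge\sigma\psi',\qquad
\sigma\dia{\textstyle\bigcup_i(V_i,v_i)}\psi\leftrightarrow\textstyle\bigvee_i\sigma\dia{V_i,v_i}\psi .
\end{gathered}
\end{equation}
The last includes the case of a single frame.

Our inductions on rank have two cases. For an item that is not a belief item, \eqref{eq:bool} expresses each of its formulas, other than $\top$ itself, as a Boolean combination of fluents and formulas belonging to items of smaller rank. For a belief item $(\UU,P_a\psi)$ we use Lemma~\ref{lem:run}. The final formulas $\sigma\psi$ belong to $(\UU,\psi)$. Each guard of (T2) belongs to an item $(\UU',\pre(u))$ with $\UU'$ a proper prefix of $\UU$. These items have smaller rank, since preconditions are in EL.

\begin{lemma}[Size]\label{lem:size}
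Let $n=|\phi|$ and $d=d(\phi)$. The number of pairs consisting of an item and a formula belonging to it is $O(n\cdot\min(4^n,n^{2d}))$. The same bound holds for $|\Cl(\phi)|$.
\end{lemma}

\begin{proof}
An item is determined by an occurrence of a subformula (possibly in a precondition), whether that subformula is replaced by $\top$, and one frame from each update modality having the occurrence in its scope. Let these modalities have lengths $m_1,\dots,m_k$, so $k\le d$ and $\sum m_i\le n$. At the $i$th modality there are at most $m_i^2$ ways to choose $U_i$, $u_i$ and $c_{i-1}$. There are at most two choices of $c_k$. Finally, $\prod m_i^2\le\min(4^n,n^{2d})$.
\end{proof}

\section{A computation formalised}\label{sec:machine}

This section prepares the lower bound. It uses two agents $a,b$ and no fluents, so all information is carried by which agents exist at which worlds. We read a labelled graph off a model, and give an update that replaces the edges of this graph by its walks of length two.

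\subsection{Graphs inside models}

Define, for $i\ge0$,
\begin{gather*}
\beta=\neg P_b\top,\qquad \omega=P_b\top\wedge\neg P_a\top,\qquad \gamma=\omega\wedge B_bP_b\top,\\
\delta_i=(P_aP_b)^i\neg P_a\top,\qquad \lambda_i=P_a(\gamma\wedge P_b\delta_i),\qquad
\Diamond\psi=P_a(\omega\wedge P_b(\beta\wedge\psi)),\qquad\Box\psi=\neg\Diamond\neg\psi .
\end{gather*}
The \emph{nodes} of a model are its $\beta$-worlds. For nodes $x,y$, put $x\to y$ if $xR_azR_by$ for some $\omega$-world $z$. At a node, $\Diamond$ and $\Box$ are the modalities of $\to$. A node has \emph{label} $i$ if it satisfies $\lambda_i$. We say that $y$ is \emph{$k$ steps after} $x$ if some $\to$-walk of length exactly $k$ leads from $x$ to $y$.

\begin{lemma}[Graphs]\label{lem:graph}
Every directed graph with exactly one label $i\ge0$ at each vertex is the labelled graph of nodes of some model.
\end{lemma}

\begin{proof}
Start with the vertices as worlds. For each edge $(x,y)$ add a new world $z_{xy}$ with $xR_az_{xy}R_by$. For each vertex $x$, with label $i$, add a chain of new worlds
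\[x\,R_a\,z_0\,R_b\,t_0\,R_a\,z_1\,R_b\,t_1\cdots R_a\,z_i\,R_b\,t_i\]
and a $b$-loop at every $t_k$. No $a$-arrow leaves the target of an $a$-arrow, and the only $b$-arrow that can leave the target of a $b$-arrow is a loop. So both relations are transitive.

The $\beta$-worlds are exactly the vertices. Each $z_{xy}$ satisfies $\omega\wedge\neg\gamma$, so it contributes an edge and no label. The world $z_0$ satisfies $\gamma$ and contributes no edge. Its only $b$-successor $t_0$ satisfies $\delta_j$ iff $j=i$.
\end{proof}

\subsection{One frame doubles distances}

The frame $F$ has the nine events below. An entry lists the successors of an event. There are no deletion arrows and no changes to fluents, and all four relations are transitive.

\begin{center}
\begin{tabular}{cccccc}
\toprule
event & precondition & $O_a$ & $O_b$ & $O_a^+$ & $O_b^+$\\
\midrule
$e_0$ & $\beta$ & $e_1,e_5$ & & &\\
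$e_1$ & $\omega$ & & & $e_2,e_3$ &\\
$e_2$ & $\top$ & & $e_2$ & $e_3$ &\\
$e_3$ & $\beta$ & $e_4$ & & &\\
$e_4$ & $\omega$ & & $e_0$ & &\\
$e_5$ & $\gamma$ & & $o$ & &\\
$f_0$ & $\top$ & $f_0$ & $f_0$ & $f_1$ &\\
$f_1$ & $\beta$ & & & & $o$\\
$o$ & $\top$ & $o$ & $o$ & &\\
\bottomrule
\end{tabular}
\end{center}

The only inherited moves are those of $a$: the move $(b,e_2)$ at $e_2$, and the moves $(a,f_0),(b,f_0)$ at $f_0$. Inheritance at $e_2$ lets the closure join three old arrows, labelled $a,b,a$, into one new $a$-arrow.

\begin{lemma}[Reachability and doubling]\label{lem:frame}
Let $x$ be a node of a model $M$.
\begin{enumerate}
\item If $\psi$ mentions only the agents $a,b$, then $[F,f_0]\Box\psi$ holds at $x$ iff $\psi$ holds at every node reachable from $x$ by $(R_a\cup R_b)^*$.
\item If $\theta$ is a Boolean combination of the $\lambda_i$ and $r\ge0$, then $[F,e_0]^r\Box\theta$ holds at $x$ iff $\theta$ holds at every node $2^r$ steps after $x$.
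\end{enumerate}
\end{lemma}

\begin{proof}
We start with two observations about $M*F$. First, the worlds $(s,o)$ form a copy of $M$, as far as $a$ and $b$ are concerned, that is closed under both relations. So $(s,o)$ and $s$ satisfy the same formulas over $a,b$. Second, no world with event $e_1,e_2,e_3$ or $f_0$ satisfies $\omega$. At $e_1$ and $e_3$ there are no $b$-successors, while at $e_2$ and $f_0$ every $b$-successor is inherited by $a$.

(1) The $a$-successors of $(x,f_0)$ have event $f_0$ or $f_1$. Those with event $f_1$ are the $(y,f_1)$ where $y$ is a node reachable from $x$ by $(R_a\cup R_b)^*$. Such a world has no $a$-successor. Its only $b$-successor is the node $(y,o)$, because $y$ has no $b$-successor. Hence the $\to$-successors of $(x,f_0)$ are exactly these $(y,o)$, and the first observation applies.

(2) The world $(x,e_0)$ is a node, since $b$ has no moves at $e_0$. By the second observation, its $a$-successors satisfying $\omega$ have event $e_4$ or $e_5$.

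The $a$-successors with event $e_5$ are the $(z,e_5)$ with $xR_az$ and $z\models\gamma$. Such a world has no $a$-successor, and its $b$-successors are the $(t,o)$ with $zR_bt$. So it satisfies $\gamma$, contributes no edge, and satisfies $P_b\delta_i$ iff $z$ does.

A $Q_a$-path from $(x,e_0)$ to a world with event $e_4$ has the form
\[(x,e_0),\ (z,e_1),\ (z,e_2),\ \dots,\ (y,e_2),\ (y,e_3),\ (z',e_4),\]
where $xR_azR_b^*yR_az'$, the worlds $z,z'$ satisfy $\omega$, and $y$ satisfies $\beta$. The arrow from $e_1$ to $e_3$ cannot be used, as $\omega$ and $\beta$ are incompatible. For the same reason $z\ne y$, so $zR_by$ by transitivity. Thus $(z',e_4)$ is an $a$-successor of $(x,e_0)$ iff $z'\models\omega$ and $x\to yR_az'$ for some node $y$. The world $(z',e_4)$ has no $a$-successor. Its $b$-successors are the nodes $(y',e_0)$ with $z'R_by'$ and $y'\models\beta$. So it never satisfies $\gamma$, and it satisfies $\omega$ whenever it has a $b$-successor.

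It follows that $(x,e_0)$ has the same labels as $x$, and that its $\to$-successors are exactly the $(y',e_0)$ with $y'$ two steps after $x$. This holds for every model. By induction on $r$, the node $(x,e_0,\dots,e_0)$ obtained by $r$ updates has as successors exactly the $(y,e_0,\dots,e_0)$ with $y$ a node $2^r$ steps after $x$, and labels are preserved.
\end{proof}

\subsection{The machine}

Fix a one-tape alternating Turing machine whose computation paths all halt. We may assume that every configuration has a $0$th and a $1$st successor, and that a halting configuration is its own successor. Let $w$ be an input of length $m\ge1$ on which the machine uses fewer than $N$ cells, where $N\ge m+2$.

Write a configuration as a word $C=C_0\dots C_{N-1}$. Here $C_0$ is a separator $\#$, and the other letters are tape symbols, one of them paired with the state. Put $C_N=\#$. The initial configuration $C^{\mathrm{in}}$ has blanks at positions $m+1,\dots,N-1$.

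A \emph{choice} is a pair $h=(i,j)\in\{0,1\}^2$. Let $C^h$ be the $i$th successor of $C$ if $C$ is existential, and the $j$th otherwise. There are functions $\mu_h$, depending only on the machine, such that
\[C^h_k=\mu_h(C_{k-1},C_k,C_{k+1})\quad(1\le k<N),\qquad \mu_h(X,\#,Z)=\#\quad\text{for all letters }X,Z.\]
Call a set of configurations \emph{safe} if it contains $C^{\mathrm{in}}$, contains no rejecting configuration, and for each member $C$ contains both $C^{(i,0)}$ and $C^{(i,1)}$ for some $i$. Since all paths halt, $w$ is accepted iff there is a safe set.

Number the triples (letter, choice, phase), where the \emph{phase} is $0$, $1$ or $2$, and use these numbers as labels. Let $\ltr_X$, $\ch_h$ and $\ph_q$ be the disjunctions of the $\lambda_i$ whose triple has letter $X$, choice $h$ and phase $q$, respectively. Let $J$ be either the string $\Box^N$ or, when $N=2^r$, the string $[F,e_0]^r\Box$. By Lemma~\ref{lem:frame}, in both cases $J\theta$ says of a Boolean combination $\theta$ of labels that it holds at all nodes $N$ steps later.

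Let $\Psi$ be the conjunction of the following, over all letters $X,Y,Z$, choices $h$ and phases $q$.
\begin{enumerate}
\item[(a)] Exactly one of the labels in use holds, its letter does not contain a rejecting state, and $\Diamond\top$.
\item[(b)] $\Diamond\ltr_\#\to\bigvee_i\bigwedge_j\Diamond(\ltr_\#\wedge\ch_{(i,j)})$.
\item[(c)] $\ch_h\to\Box(\ltr_\#\vee\ch_h)$.
\item[(d)] $\ltr_X\wedge\Diamond(\ltr_Y\wedge\ch_h\wedge\Diamond\ltr_Z)\to\Box J\,\ltr_{\mu_h(X,Y,Z)}$.
\item[(e)] $\ph_q\to\Box\bigvee_{q'\ge q}\ph_{q'}$, and $\ph_1\to\ltr_{\mathrm{blank}}$.
\end{enumerate}
Put
\[\Phi_w=\beta\wedge[F,f_0]\Box\Psi\wedge J\,\ph_1\wedge
\Box\bigl(\ltr_{C^{\mathrm{in}}_0}\wedge\Box(\ltr_{C^{\mathrm{in}}_1}\wedge\dots\wedge\Box(\ltr_{C^{\mathrm{in}}_m}\wedge\Box\ph_1)\cdots)\bigr).\]

\begin{lemma}[Acceptance]\label{lem:machine}
$\Phi_w$ is satisfiable iff the machine accepts $w$.
\end{lemma}

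\begin{proof}
Suppose there is a safe set. Select a suitable $i$ for each member $C$. The two \emph{blocks} of $C$ are paths of $N$ vertices spelling $C$, one with choice $(i,0)$ throughout and one with choice $(i,1)$ throughout. Build a tree whose root points to the first vertices of the two blocks of $C^{\mathrm{in}}$. The last vertex of a block of $C$ with choice $h$ points to fresh copies of the two blocks of $C^h$. The root has a blank letter, any choice and phase $0$. In the first two blocks, positions $0,\dots,m$ have phase $0$ and the others phase $1$. All later vertices have phase $2$.

Conditions (a), (b), (c) and (e) hold everywhere by construction. Consider (d). If $Y=\#$, all successors of the current vertex begin blocks, and so do all vertices $N$ steps after them. Otherwise the current vertex has just one successor, at a position $k\ge1$ of a block of some $C$ with choice $h$. The vertices $N$ steps after that successor have letter $C^h_k$, as required. By Lemmas~\ref{lem:graph} and~\ref{lem:frame}, $\Phi_w$ holds at the root in a model for this tree.

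Conversely, let $\Phi_w$ hold at a world. This world is a node, which we call the root. We consider only nodes $\to$-reachable from it. They all satisfy $\Psi$, so every walk can be extended. Say that $x$ \emph{precedes} $C$ if, for $0\le k<N$, every node $k+1$ steps after $x$ has letter $C_k$. We show that the configurations preceded by some node form a safe set. By (a), none is rejecting.

On every walk from the root, the nodes reached after $m+2$ and after $N$ steps have phase $1$. By (e), these nodes and all between them carry blanks. With the last conjunct of $\Phi_w$, this shows that the root precedes $C^{\mathrm{in}}$.

Let $x$ precede $C$. By (d) with $Y=\#$, all nodes $N+1$ steps after $x$ have letter $\#$. By (b) there is an $i$ such that, for each $j$, some successor $x_0$ of $x$ has choice $h=(i,j)$. Extend it to a walk $x_0\to\dots\to x_N$. Then $x_k$ has letter $C_k$ for $0\le k\le N$, and by (c) the nodes $x_0,\dots,x_{N-1}$ have choice $h$. For $1\le k<N$, condition (d) at $x_{k-1}$ says that all nodes $N$ steps after $x_k$ have letter $C^h_k$. These include all nodes $k+1$ steps after $x_{N-1}$. The successors of $x_{N-1}$ have letter $\#$, being $N+1$ steps after $x$. Hence $x_{N-1}$ precedes $C^h$.
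\end{proof}

\section{Agent-update logic}\label{sec:logic}

We first record what routes give for model checking. The upper bound of polynomial space agrees with \citet{slk}, and the lower bound comes from \citet{hp}.

\begin{theorem}[Model checking]\label{thm:mc}
On finite transitive models, model checking is PSPACE-complete for both \DELm\ and \DEL. At each fixed update depth it takes polynomial time.
\end{theorem}

\begin{proof}
Evaluate the formulas of $\Cl(\phi)$ at all worlds in order of rank, using \eqref{eq:bool} and the reachability test of Lemma~\ref{lem:run}. At fixed depth this takes polynomial time by Lemma~\ref{lem:size}. In general, evaluate them recursively without storing the results. A pair $(s,\rho)$ has polynomial length, so Savitch's algorithm tests reachability in polynomial space, apart from recursive calls on guards and final formulas. Each call lowers the rank, so the recursion has depth $O(|\phi|^2)$.

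By \citet[Theorem~3 of the arXiv version]{hp}, model checking under product update is PSPACE-hard with two agents, three fluents and single-pointed updates without postconditions, all relations being equivalences. On these inputs the two updates coincide. If $Prop$ is too small, replace each fluent $p$ by $P_{c_p}\top$. Here $c_p$ is a new agent with a loop at each $p$-world and an $O_{c_p}$-loop at each event.
\end{proof}

\subsection{Proof system}\label{sec:system}

The system for \DEL\ has the following axioms and rules. The system for \DELm\ omits Axiom~\ref{ax:union}.

\begin{enumerate}
\item All instances of propositional tautologies
\item\label{ax:k} $\neg P_a\bot$, and $P_a(\phi\vee\psi)\to P_a\phi\vee P_a\psi$
\item\label{ax:4} $P_aP_a\phi\to P_a\phi$
\item\label{ax:atom} $\dia{U,u}\top\leftrightarrow\pre(u)$, and $\dia{U,u}p\leftrightarrow\pre(u)\wedge p^{\dia{U,u}}$
\item $\dia{U,u}\neg\phi\leftrightarrow\pre(u)\wedge\neg\dia{U,u}\phi$
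\item $\dia{U,u}(\phi\wedge\psi)\leftrightarrow\dia{U,u}\phi\wedge\dia{U,u}\psi$
\item\label{ax:union} $\dia{\bigcup_i(U_i,u_i)}\phi\leftrightarrow\bigvee_i\dia{U_i,u_i}\phi$
\item\label{ax:unfold} (\emph{Unfolding}) $\dia{U,u}P_a\phi\leftrightarrow\pre(u)\wedge\bigvee_{(c,v)\in\Mv_a(u)}P_c\dia{U,v}(\phi\vee P_a\phi)$
\item Modus ponens
\item\label{r:mon} From $\phi\to\psi$, infer $P_a\phi\to P_a\psi$ and $\dia{U,u}\phi\to\dia{U,u}\psi$
\item\label{r:ind} (\emph{Route induction}) Let a formula $\chi_\rho$ be given for each route $\rho$ for $(\UU,a)$. From
\[\sigma\phi\to\chi_\sigma\ \text{ for all histories $\sigma$ over $\UU$},\qquad
g\wedge P_c\chi_{\rho'}\to\chi_\rho\ \text{ for all transitions }\rho\xrightarrow{g,c}\rho',\]
infer $\rho\phi\to\chi_\rho$, for any of these routes $\rho$.
\end{enumerate}

An instance of Rule~\ref{r:ind} has finitely many premises, and instances can be recognised effectively. Proofs are ordinary finite derivations.

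\subsection{Soundness and completeness of the proof system}\label{sec:complete}

\begin{theorem}[Soundness and completeness]\label{thm:complete}
A formula of \DEL\ or \DELm\ is valid on transitive models iff it is provable in the corresponding system.
\end{theorem}

The axioms are valid by Definition~\ref{def:update}. Rule~\ref{r:mon} preserves validity because an updated model is again transitive. For Rule~\ref{r:ind}, suppose that the premises are valid and $M,s\models\rho\phi$. Take the run given by Lemma~\ref{lem:run}. Going backwards along it, the premises give $M,t\models\chi_{\rho'}$ for each of its pairs $(t,\rho')$. So $M,s\models\chi_\rho$, and the system is sound.

For completeness we need two kinds of theorems. The equivalences \eqref{eq:bool} are provable by induction on $\sigma$, using Axioms \ref{ax:atom}--\ref{ax:union} and Rule~\ref{r:mon}. (Treat conjunction first, then negation, then fluents.) Also, for each transition $\rho\xrightarrow{g,\eps}\rho'$,
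\begin{equation}\label{eq:step}
\vdash g\wedge\rho'\psi\to\rho\psi .
\end{equation}
Indeed, in the notation of (T2), Axiom~\ref{ax:unfold} and Rule~\ref{r:mon} give $\pre(u)\wedge P_c\dia{U,v}P_{c'}\tau\psi\to\dia{U,u}P_b\tau\psi$. Prefix both sides with $\sigma$ by Rule~\ref{r:mon}, and distribute $\sigma$ over the conjunction.

Fix a formula $\phi$. For $\Gamma\subseteq\Cl(\phi)$, let $\widehat\Gamma$ be the conjunction of the members of $\Gamma$ and the negations of the other members of $\Cl(\phi)$.

\begin{definition}[Atom]
A set $\Gamma\subseteq\Cl(\phi)$ is an \emph{atom} if it contains $\top$ and meets two conditions.
\begin{enumerate}
\item[(i)] It obeys the instances of \eqref{eq:bool} for items other than belief items. That is, the left side is in $\Gamma$ iff the Boolean combination on the right is true when membership in $\Gamma$ is read as truth.
\item[(ii)] For each belief item $(\UU,P_a\psi)$ and transition $\rho\xrightarrow{g,\eps}\rho'$ for $(\UU,a)$, if $g,\rho'\psi\in\Gamma$ then $\rho\psi\in\Gamma$.
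\end{enumerate}
For an agent $b$ occurring in $\phi$, put $\Gamma R_b\Delta$ iff $P_b\theta\in\Gamma$ for every $P_b\theta\in\Cl(\phi)$ such that $\theta\in\Delta$ or $P_b\theta\in\Delta$. Other agents have empty relations.
\end{definition}

These relations are transitive. So a set $T$ of atoms is a model, with $p$ true at $\Gamma$ iff $p\in\Gamma$.

A \emph{formal run} in $T$ is defined like a run, except that each guard must be a member of the current atom. Relative to a belief item $(\UU,P_a\psi)$, call $(\Gamma,\rho)$ \emph{fulfilled} in $T$ if a formal run in $T$ leads from it to some $(\Delta,\sigma)$ with $\sigma$ a history and $\sigma\psi\in\Delta$. Call $\Gamma$ \emph{defective} in $T$ if, for some belief item and route, $\rho\psi\in\Gamma$ but $(\Gamma,\rho)$ is not fulfilled. Start with all atoms and remove defective ones, one at a time, until none is defective. Let $T_\infty$ be the result.

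\begin{lemma}[Truth]\label{lem:truth}
For $\Gamma\in T_\infty$ and $\theta\in\Cl(\phi)$, we have $T_\infty,\Gamma\models\theta$ iff $\theta\in\Gamma$.
\end{lemma}

\begin{proof}
This is immediate for fluents and $\top$. Proceed by induction on the rank of an item to which $\theta$ belongs. Unless it is a belief item, use (i) and the validity of \eqref{eq:bool}.

For a belief item $(\UU,P_a\psi)$, the induction hypothesis covers the guards and the formulas $\sigma\psi$. So formal runs are the same as runs, and by Lemma~\ref{lem:run}, $\rho\psi$ is true at $\Gamma$ iff $(\Gamma,\rho)$ is fulfilled. If $\rho\psi\in\Gamma$, the pair is fulfilled because $\Gamma$ is not defective. If the pair is fulfilled, go backwards along the formal run, using (ii) at (T2) steps and the definition of $R_b$ at (T1) steps. This gives $\rho\psi\in\Gamma$.
\end{proof}

\begin{lemma}[Elimination]\label{lem:elim}
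If $\Gamma\subseteq\Cl(\phi)$ is not in $T_\infty$, then $\vdash\neg\widehat\Gamma$.
\end{lemma}

\begin{proof}
If $\Gamma$ is not an atom, this follows from the provability of \eqref{eq:bool} and \eqref{eq:step}. Now let $T$ be a stage of the elimination, and assume the assertion for all sets outside $T$. Then $\vdash\bigvee_{\Gamma\in T}\widehat\Gamma$. Fix a belief item $(\UU,P_a\psi)$ and put
\[\chi_\rho=\bigvee\{\widehat\Gamma\mid\Gamma\in T,\ (\Gamma,\rho)\text{ is fulfilled in }T\}.\]
We prove the premises of Rule~\ref{r:ind}. For a history $\sigma$, the pair $(\Gamma,\sigma)$ is fulfilled whenever $\sigma\psi\in\Gamma$. Hence $\vdash\sigma\psi\to\chi_\sigma$.

Let $\rho\xrightarrow{g,c}\rho'$, and suppose that $g\wedge P_c\chi_{\rho'}\wedge\neg\chi_\rho$ is consistent. By Axiom~\ref{ax:k} there are $\Gamma,\Delta\in T$ such that $(\Gamma,\rho)$ is not fulfilled, $(\Delta,\rho')$ is fulfilled, and $g\wedge\widehat\Gamma\wedge P_c\widehat\Delta$ is consistent. As $g\in\Cl(\phi)$, we have $g\in\Gamma$. If $c=\eps$, then $\Gamma=\Delta$. If $c$ is an agent, take any $P_c\theta\in\Cl(\phi)$ with $\theta\in\Delta$ or $P_c\theta\in\Delta$. Rule~\ref{r:mon} and Axiom~\ref{ax:4} give $\vdash P_c\widehat\Delta\to P_c\theta$, so $P_c\theta\in\Gamma$. In both cases $\Gamma R_c\Delta$. But then $(\Gamma,\rho)$ is fulfilled, a contradiction.

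Rule~\ref{r:ind} now gives $\vdash\rho\psi\to\chi_\rho$ for every $\rho$. If $\Gamma$ is defective because of this item and the route $\rho$, then $\vdash\widehat\Gamma\to\rho\psi\wedge\neg\chi_\rho$. Hence $\vdash\neg\widehat\Gamma$, and the assumption holds at the next stage.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
If $\phi$ is consistent, then $\widehat\Gamma$ is consistent for some $\Gamma\subseteq\Cl(\phi)$ containing $\phi$. By Lemma~\ref{lem:elim}, $\Gamma\in T_\infty$. By Lemma~\ref{lem:truth}, $\phi$ is satisfiable. When $\phi$ has no unions, none of the derivations used has any. Soundness was shown above.
\end{proof}

\subsection{Decidability}

The elimination is also an algorithm, and Section~\ref{sec:machine} shows that its running time is essentially optimal.

\begin{theorem}[Satisfiability]\label{thm:sat}
The following hold for both \DELm\ and \DEL\ on transitive models, where $n$ is the length of the formula.
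\begin{enumerate}
\item Satisfiability is 2EXPTIME-complete.
\item It can be decided in deterministic time $2^{2^{O(n)}}$, and a satisfiable formula has a model of that size. For some $\eta>0$ it cannot be decided in deterministic time $2^{2^{\eta n}}$.
\item For each fixed $d\ge1$, satisfiability of formulas of update depth at most $d$ is EXPTIME-complete.
\end{enumerate}
All lower bounds hold for formulas with two agents, no fluents and no unions, whose only frame is $F$.
\end{theorem}

\begin{proof}
By Section~\ref{sec:complete}, $\phi$ is satisfiable iff it belongs to a member of $T_\infty$. Let $K$ be the bound of Lemma~\ref{lem:size}. There are at most $2^K$ atoms, and so at most $2^K$ rounds of elimination. A round consists of reachability tests on at most $K2^K$ pairs $(\Gamma,\rho)$. The total time is $2^{O(K)}$. This is $2^{2^{O(n)}}$ in general and $2^{O(n^{2d+1})}$ at depth $d$. The model $T_\infty$ has at most $2^K$ worlds.

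For the lower bounds we use the theorem of \citet{cks} that alternating space $s(m)\ge\log m$ equals deterministic time $2^{O(s(m))}$. For the space bounds below, a step counter makes all computation paths halt.

A language in 2EXPTIME thus has a machine for which we can take $N=2^r$, with $r$ polynomial in $m=|w|$. Choose $J=[F,e_0]^r\Box$. The number of labels and the number of occurrences of $J$ depend only on the machine, so $|\Phi_w|=O(m+r)$. Lemma~\ref{lem:machine} gives a polynomial time reduction, which proves (1).

By the time hierarchy theorem, some language is decidable in time $2^{2^{2m}}$ but not in time $O(2^{2^m})$. For this language $r=O(m)$, so $|\Phi_w|\le km$ for a constant $k$. A satisfiability algorithm with running time $2^{2^{n/(2k)}}$ would decide it in time $O(2^{2^{m/2}})$. This proves (2).

For a language in EXPTIME, $N$ is polynomial in $m$. With $J=\Box^N$, the formula $\Phi_w$ has polynomial length and update depth $1$. This proves (3).
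\end{proof}

The table compares our results with the upper bounds stated by \citet{slk}.

\begin{center}
\begin{tabular}{llll}
\toprule
problem & stated earlier & in general & at fixed depth $d\ge1$\\
\midrule
model checking \DELm & PTIME & PSPACE-complete & in PTIME\\
model checking \DEL & PSPACE & PSPACE-complete & in PTIME\\
satisfiability of \DELm & PSPACE & 2EXPTIME-complete & EXPTIME-complete\\
satisfiability of \DEL & NEXPTIME & 2EXPTIME-complete & EXPTIME-complete\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Expressiveness}

Example~\ref{eg:warden} used a new agent to express common belief. Much more is possible. PDL \citep{fl} has modalities $\dia\alpha$, where the program $\alpha$ is built from agents and tests $\theta?$ by composition, union and star. Tests may contain arbitrary PDL formulas.

\begin{theorem}[Expressiveness]\label{thm:pdl}
On transitive models, with the infinite supply of agents $\mathcal A$, the logics \DELm, \DEL\ and PDL are equally expressive. The translation from PDL needs neither deletion arrows nor changes to fluents.
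\end{theorem}

\begin{proof}
Translate the formulas of $\Cl(\phi)$ into PDL by induction on rank. For a belief item, regard routes as the states of a finite automaton, whose transitions are labelled by agents and by tests of translated guards. Kleene's theorem gives a program $\alpha_{\rho\sigma}$ for the paths from $\rho$ to the history $\sigma$. By Lemma~\ref{lem:run}, $\rho\psi$ is equivalent to $\bigvee_\sigma\dia{\alpha_{\rho\sigma}}\sigma\psi$, and the $\sigma\psi$ are already translated. For other items use \eqref{eq:bool}.

Conversely, let $\xi$ be a PDL formula. An inherited move can always be skipped, so inheritance supplies the program $b^*$ rather than $b$. Our first update allows us to force a step. Let $D$ have two skip events $0,1$, with $O_b=\{0,1\}^2$ for each agent $b$ of $\xi$, and $O_k^+=\{(1,1)\}$ for a new agent $k$. In $M*D$, the formula $\kappa=P_k\top$ holds exactly at the worlds $(s,1)$. By transitivity, the program
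\[b^\circ=(\kappa?;b^*;\neg\kappa?)\cup(\neg\kappa?;b^*;\kappa?)\]
leads from $(s,i)$ exactly to the $(t,1-i)$ with $sR_bt$. So projection to $M$ is a bounded morphism when $b$ is interpreted as $b^\circ$. Hence $\xi$ is equivalent to $\dia{D,0}\xi^\circ$, where $\xi^\circ$ replaces every $b$ by $b^\circ$.

Define \emph{star formulas} by extending EL with modalities $\dia\alpha$, where $\alpha$ is a regular expression whose letters are programs $b^*$ and tests of star formulas. Then $\xi^\circ$ is a star formula. We show that every star formula $\zeta$ has a \DELm\ equivalent, by induction on its number of modalities $\dia\alpha$. If there are none, $\zeta$ is in EL.

Otherwise choose an innermost occurrence $\dia\alpha\psi$, so that $\psi$ and the tests in $\alpha$ are in EL. Take a finite automaton without empty transitions for the expression $\alpha;\psi?$. Let $c,c'$ be distinct agents not in $\zeta$. Define a frame $U$ whose events are two skips $0,1$ and the transitions of the automaton.
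\begin{itemize}
\item Each agent of $\zeta$ has all four $O$-arrows on $\{0,1\}$.
\item A transition labelled $\theta?$ has precondition $\theta$. One labelled $b^*$ has precondition $\top$ and an $O_b$-loop.
\item $O_c^+$ leads from $0$ and $1$ to each transition leaving the initial state. It also leads from each transition to itself and to the transitions that start where it ends.
\item $O_{c'}^+$ has a loop at each transition that ends in an accepting state.
\end{itemize}
There are no other arrows, and no fluent changes. The only observer at a transition labelled $b^*$ is $b$, and other events have no observers. Therefore $c$ reaches $(t,e)$ from $(s,i)$, for $i\in\{0,1\}$, iff the automaton has a path from its initial state, ending with $e$, whose word leads from $s$ to $t$ as a program. It follows that $P_cP_{c'}\top$ holds at $(s,i)$ iff $M,s\models\dia\alpha\psi$.

The set $S\times\{0,1\}$ is closed under the relations of the agents of $\zeta$, and its projection to $M$ is a bounded morphism for these agents. So $\zeta$ is equivalent to $\dia{U,0}\zeta'$, where $\zeta'$ replaces the chosen occurrence by $P_cP_{c'}\top$. Apply the induction hypothesis to $\zeta'$.
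\end{proof}

Some frames do admit reduction axioms. The \emph{move graph} of agent $a$ in a frame has an edge $u\xrightarrow{c}v$ for each $(c,v)\in\Mv_a(u)$. Call the frame \emph{mixing} if one of its move graphs has a closed walk whose labels include two different agents. This depends only on the arrows of the frame. The warden's frame $W$ is mixing.

\begin{theorem}[Reduction]\label{thm:red}
A formula with no mixing frame is equivalent to an EL formula. If $U$ is mixing, all its events are skips, and $p$ is a fluent, then some formula $\dia{U,u}P_ap$ is equivalent to no EL formula.
\end{theorem}

\begin{proof}
Let $U$ be not mixing. Take a shortest nonempty $Q_a$-path between two worlds of $M*U$, with a move chosen for each step. Suppose it uses an edge $u\xrightarrow{b}v$ twice, where $b$ is an agent: first from $(s,u)$, and later into $(t,v)$. The moves between the two uses lie on a closed walk through this edge, so their labels are $b$ or $\eps$. Then $sR_bt$ by transitivity, and the path can be shortened. So each edge labelled by an agent is used at most once. There are also at most $|E|$ consecutive $\eps$-moves, since these change only the event.

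The length of the path is therefore bounded by a number $\ell$ depending only on $U$. Hence $\dia{U,u_0}P_a\psi$ is equivalent to the disjunction of the formulas
\[\pre(u_0)\wedge P_{c_1}(\pre(u_1)\wedge\dots\wedge P_{c_r}\dia{U,u_r}\psi)\]
over all walks $u_0\xrightarrow{c_1}\cdots\xrightarrow{c_r}u_r$ in the move graph of $a$ with $1\le r\le\ell$. Together with Axioms \ref{ax:atom}--\ref{ax:union}, this removes updates from the inside out.

For the second assertion, take a closed walk at $u$ in the move graph of $a$ whose word $x$ of agent labels contains two different agents. Let $M_r$ be a path spelling $x^r$, with each relation transitively closed and with $p$ true only at the last world. Then $\dia{U,u}P_ap$ holds at the first world, and it fails if $p$ is made false everywhere. An arrow of $M_r$ spans only a stretch of equal letters, so the last world is more than $r$ arrows away from the first. No EL formula of modal depth at most $r$ can detect the change.
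\end{proof}

\section{Related work and discussion}\label{sec:lit}

Agent-update frames, sum-product update and the two languages are due to \citet{slk}. Example~\ref{eg:warden} is their warden scenario, run on a different initial model. For product update on arbitrary Kripke models, with unions, \citet{as} proved that model checking is PSPACE-complete and satisfiability is NEXPTIME-complete.

The closest complexity result is that of \citet{cs}, who showed that common knowledge raises satisfiability to 2EXPTIME-complete. Their updates are products, so a new arrow of an agent always lies over one old arrow of the same agent. Under sum-product update it may lie over a long path of several agents, and each further update takes another closure. Routes keep the cost of these nested closures singly exponential. Our lower bound uses the same feature to double distances.

Once the operators of Lemma~\ref{lem:frame} are available, the encoding of a machine follows a familiar pattern. Comparing configurations by an operator for an exact, exponentially large distance is a technique from quantitative temporal logics \citep{emss,ah}.

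Automata and PDL programs were used to analyse product update by \citet{kb} and \citet{bek}. \citet{gsl} treat very general updates defined by PDL programs and reduce them to PDL. The first half of Theorem~\ref{thm:pdl}, and with it bare decidability, is an application of their idea. The converse half shows that agent addition recovers all of PDL, although the static language has no iteration and preconditions contain no updates.

Route induction is modelled on the Action Rule for common knowledge of \citet{bms98,bms22}. They handle successive actions by composing them into one. We index the invariants by routes, which also record the closures still in progress at intermediate models. The elimination of atoms is the method of \citet{pratt}, and the use of disjunctions of atoms as invariants follows \citet{kp}.

\subsection{Discussion}

Unions of updates affect neither the expressive power nor the complexity classes found here. Nesting of updates does affect complexity, and a story with a fixed number of scenes can be checked against a model in polynomial time.

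Three questions are not answered by our proofs. The first is whether Rule~\ref{r:ind} can be restricted to a single frame. The second is whether a bounded number of new agents suffices in Theorem~\ref{thm:pdl}, where we use two for each program modality. The third is what the logic becomes if the update is modified so that beliefs also remain negatively introspective.

\end{document}
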